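\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\x}{\bm{x}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\V}{\bm{V}}
\newcommand{\bP}{\bm{P}}
\newcommand{\R}{\mathbb{R}}

\title{Proximal Alternating Reweighted Minimization:\\ A Comparison Inequality and a Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this paper is to give a short proof of the convergence theorem of Liu, Lu, Shen, Xu and Xu for the proximal alternating reweighted minimization (PARM) algorithm. The theorem states that, for a Kurdyka-\L ojasiewicz objective function, the iterates have finite length and converge to a critical point. We derive it from one elementary inequality, which compares a PARM step with an arbitrary point. Different choices of this point give descent, criticality of limit points, and a telescoping bound on the step lengths. The proof needs no subdifferential formula for singular value functions, no relative error condition and no abstract convergence theorem. It also does not require the desingularizing function to be concave, and an example shows that the usual framework does.
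\end{abstract}

\section{Introduction}

We study in this paper the convergence of the proximal alternating reweighted minimization (PARM) algorithm. Liu, Lu, Shen, Xu and Xu~\cite{LLSXX} introduced this algorithm to remove multiplicative noise from images. Their model couples an image with matrices of similar patches and penalizes a concave function of the singular values of these matrices. The algorithm updates the matrices and the image in turn, linearizing the concave function as in the reweighted nuclear norm method of~\cite{LTYL}. The main theorem of their paper, \cite[Theorem~4.3]{LLSXX}, asserts that the iterates have finite length and converge to a critical point whenever the objective is a Kurdyka-\L ojasiewicz (KL) function.

Three lines of earlier work bear on this theorem: the relative error framework, error bounds for sublevel sets, and comparison inequalities for surrogate functions. The relative error framework~\cite{ABRS,ABS,BST} deduces convergence from a descent condition, a bound on a subgradient at each iterate, and a continuity condition. The proof in~\cite{LLSXX} verifies the three conditions and then cites \cite[Theorem~2.9]{ABS}. Its main labor is the subgradient bound, which rests on the Lewis--Sendov calculus of singular value functions~\cite{LS}. Lewis and Tian~\cite{LT2} gave a concise metric version of the framework, in which a bound on the slope at each iterate takes the place of the subgradient bound.

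Error bounds give a more direct argument for the exact proximal point method. Building on~\cite{AC,Ioffe}, Bolte, Daniilidis, Ley and Mazet showed that the KL inequality controls the distance between sublevel sets \cite[Corollary~4]{BDLM}. An exact proximal step is a projection onto a sublevel set, so the step lengths are bounded by a telescoping sum; see \cite[Section~3.4]{BDLM} and also~\cite{LT1}. This argument is the closest precursor of ours. It does not apply as it stands, because a PARM step is in general not such a projection.

Comparison inequalities bound the objective at the new iterate by its value at an arbitrary point plus a quadratic term. They are a standard source of rates for convex problems; see Nesterov~\cite{Nesterov} and Mairal \cite[Lemma~2.1]{Mairal}. For nonconvex problems, Drusvyatskiy, Ioffe and Lewis~\cite{DIL2} used model errors to bound the slope at an auxiliary point near the iterate. We likewise work at an auxiliary point. Our observation is that a comparison inequality bounds each step by a constant times the distance to the next sublevel set, and that the argument of~\cite{BDLM} needs no more than this.

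The contributions of this paper are the following.
\begin{itemize}
\item We show that a full PARM iteration satisfies a comparison inequality, despite the alternation and the reweighting. The verification uses function values only.
\item We deduce the theorem of~\cite{LLSXX} from this inequality, under the original hypotheses. The error bound that we need is known, but we prove it directly, so that Weyl's inequality is the only quoted result beyond elementary analysis.
\item We do not assume that the desingularizing function is concave. We show by an example that the three conditions of the relative error framework do not imply finite length in this generality.
\end{itemize}

The paper has five sections. Section~\ref{sec:model} recalls the model, the algorithm and the definitions. Section~\ref{sec:conv} contains the entire proof. Section~\ref{sec:compare} compares it with the existing approach, and section~\ref{sec:end} concludes.

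\section{Nonlocal Low-Rank Model and the PARM Algorithm}\label{sec:model}

We recall in this section the general setting of~\cite{LLSXX}.

\subsection{The model and the iteration}

For $j=1,\dots,J$, let $R_j:\R^N\to\R^{m_j\times n_j}$, $m_j\le n_j$, be linear operators, and let $\tau,\mu_j,\lambda_j>0$. As in~\cite{LLSXX}, the matrix $\bm W=\sum_j\mu_jR_j^\top\circ R_j$ is positive definite. The variable $\Z=(\x,\Y_1,\dots,\Y_J)$, with $\x\in\R^N$ and $\Y_j\in\R^{m_j\times n_j}$, carries the Euclidean norm given by
\[
\|\Z\|^2=\|\x\|_{\bm W}^2+\sum_{j=1}^J\|\Y_j\|_F^2,
\qquad
\|\x\|_{\bm W}^2=\langle\x,\bm W\x\rangle=\sum_{j=1}^J\mu_j\|R_j(\x)\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Gradients and subgradients are taken in the corresponding inner product. With $\sigma_i$ denoting the $i$th largest singular value, the objective function is
\[
\Phi(\Z)=\tau f(\x)+\sum_{j=1}^J\Phi_j(\x,\Y_j),
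\qquad
\Phi_j(\x,\Y)=\frac{\mu_j}{2}\|\Y-R_j(\x)\|_F^2+\lambda_j\sum_{i=1}^{m_j}g(\sigma_i(\Y)).
\]
The assumptions on it are:
\begin{itemize}
\item[\textbf{(A1)}] $f:\R^N\to(-\infty,+\infty]$ is proper, lower semicontinuous and bounded below;
\item[\textbf{(A2)}] $g:[0,\infty)\to\R$ is increasing, concave and differentiable, and $g'$ is $L_g$-Lipschitz;
\item[\textbf{(A3)}] $\Phi(\Z)\to+\infty$ as $\|\Z\|\to\infty$.
\end{itemize}
We use Weyl's inequality \cite[Theorem~3.3.16]{HJ} in the form
\begin{equation}\label{eq:weyl}
|\sigma_i(\Y)-\sigma_i(\Y')|\le\|\Y-\Y'\|_F
\end{equation}
for matrices of the same size. In particular, each $\Phi_j$ is continuous, and $\Phi$ is proper, lower semicontinuous and bounded below.

Given $\Z^k=(\x^k,\Y_1^k,\dots,\Y_J^k)$, replacing $g$ by its tangent lines gives the reweighted approximation
\[
\widetilde\Phi_j^k(\Y)=\frac{\mu_j}{2}\|\Y-R_j(\x^k)\|_F^2
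+\lambda_j\sum_{i=1}^{m_j}\Big[g(\sigma_i(\Y_j^k))+g'(\sigma_i(\Y_j^k))\big(\sigma_i(\Y)-\sigma_i(\Y_j^k)\big)\Big].
\]
Starting from any $\Z^0$, the PARM algorithm selects
\begin{align}
\Y_j^{k+1}&\in\argmin_{\Y}\ \widetilde\Phi_j^k(\Y)+\frac{\alpha_{jk}}{2}\|\Y-\Y_j^k\|_F^2,\qquad j=1,\dots,J,\label{eq:Y}\\
\x^{k+1}&\in\argmin_{\x}\ \Phi(\x,\Y_1^{k+1},\dots,\Y_J^{k+1})+\frac{\beta_k}{2}\|\x-\x^k\|_{\bm W}^2,\label{eq:x}
\end{align}
with parameters subject to the last assumption:
\begin{itemize}
\item[\textbf{(A4)}] there are constants with $0<\alpha_-\le\alpha_{jk}\le\alpha_+$ and $0<\beta_-\le\beta_k\le\beta_+$ for all $j$ and $k$.
\end{itemize}
The functions minimized in \eqref{eq:Y} and \eqref{eq:x} are proper, lower semicontinuous and coercive, so minimizers exist. Any choice among them is allowed.

\subsection{Preliminaries on subdifferentials and the KL property}

A vector $\bm A$ is a Fr\'echet subgradient of $\Phi$ at $\Z\in\dom\Phi$ if
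\[
\Phi(\V)\ge\Phi(\Z)+\langle\bm A,\V-\Z\rangle+o(\|\V-\Z\|)\qquad\text{as }\V\to\Z .
\]
The limiting subdifferential $\partial\Phi(\Z)$ consists of the limits of Fr\'echet subgradients at points $\V_l\to\Z$ with $\Phi(\V_l)\to\Phi(\Z)$. The point $\Z$ is critical if $\bm0\in\partial\Phi(\Z)$. We need only one fact about $\partial\Phi$, which is immediate from the definition.
\begin{itemize}
\item[\textbf{(F)}] If $h$ is differentiable at $\Z$, $h\le\Phi$ near $\Z$ and $h(\Z)=\Phi(\Z)$, then $\nabla h(\Z)\in\partial\Phi(\Z)$.
\end{itemize}
In~\cite{LLSXX}, $\partial\Phi$ is written as the product of the partial subdifferentials. Fact (F) also holds in that description, as one sees by varying one block at a time.

\begin{definition}[Kurdyka-\L ojasiewicz]\label{def:KL}
The function $\Phi$ has the KL property at $\Z^*\in\dom\partial\Phi$ if there are $\rho,\eta\in(0,\infty)$ and a continuous $\varphi:[0,\eta]\to[0,\infty)$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
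\begin{equation}\label{eq:KL}
\varphi'\big(\Phi(\Z)-\Phi(\Z^*)\big)\dist(\bm0,\partial\Phi(\Z))\ge1
\end{equation}
whenever $\|\Z-\Z^*\|<\rho$ and $0<\Phi(\Z)-\Phi(\Z^*)<\eta$. We call $\varphi$ a desingularizing function, and we call $\Phi$ a KL function if it has this property throughout $\dom\partial\Phi$.
\end{definition}

This is \cite[Definition~4.3]{LLSXX}, with $\eta$ decreased so that $\varphi$ is defined at the right endpoint.

\section{Convergence Analysis}\label{sec:conv}

This section proves the convergence theorem. The algorithm enters the proof through a single condition.
\begin{itemize}
\item[\textbf{(C)}] \textbf{Comparison condition:} There are constants $0<a\le b$ such that, for all $k\ge0$ and \emph{all} $\Z$,
\[
\Phi(\Z^{k+1})+a\|\Z^{k+1}-\Z^k\|^2\le\Phi(\Z)+b\|\Z-\Z^k\|^2 .
\]
\end{itemize}
For $a=b$, this says that $\Z^{k+1}$ is an exact proximal point of $\Z^k$. We first verify (C), then use the KL property to find a good point $\Z$, and finally insert that point into (C).

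\subsection{Comparison condition}

We test each of the two updates against the corresponding block of $\Z$.

\begin{proposition}[Comparison condition]\label{prop:C}
Under (A1), (A2) and (A4), every sequence generated by the PARM algorithm satisfies (C).
\end{proposition}

\begin{proof}
Fix $k$ and $\Z=(\x,\Y_1,\dots,\Y_J)$. We may assume $f(\x)<\infty$. By (A2),
\[
0\le g(s)+g'(s)(t-s)-g(t)\le\frac{L_g}{2}(t-s)^2\qquad\text{for }s,t\ge0 .
\]
With \eqref{eq:weyl}, this gives $0\le\widetilde\Phi_j^k(\Y)-\Phi_j(\x^k,\Y)\le\frac{L_j}{2}\|\Y-\Y_j^k\|_F^2$ for every $\Y$, where $L_j=\lambda_jm_jL_g$. Testing \eqref{eq:Y} against $\Y_j$ therefore yields
\begin{equation}\label{eq:testY}
\Phi_j(\x^k,\Y_j^{k+1})-\Phi_j(\x^k,\Y_j)
\le\frac{\alpha_++L_j}{2}\|\Y_j-\Y_j^k\|_F^2-\frac{\alpha_-}{2}\|\Y_j^{k+1}-\Y_j^k\|_F^2 .
\end{equation}
The only term of $\Phi_j(\x,\Y)$ that involves both variables is $-\mu_j\langle R_j(\x),\Y\rangle_F$. Hence replacing $\x^k$ by $\x$ changes the left side of \eqref{eq:testY} by
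\begin{multline*}
\mu_j\langle R_j(\x-\x^k),\Y_j-\Y_j^{k+1}\rangle_F\\
\le\frac{2\mu_j^2}{\alpha_-}\|R_j(\x-\x^k)\|_F^2+\frac{\alpha_-}{4}\|\Y_j-\Y_j^k\|_F^2+\frac{\alpha_-}{4}\|\Y_j^{k+1}-\Y_j^k\|_F^2 .
\end{multline*}
Here we split $\Y_j-\Y_j^{k+1}$ at $\Y_j^k$ and applied $uv\le u^2/\alpha_-+\alpha_-v^2/4$ to each part. Summing over $j$, and setting $c=\max_j\max\{\alpha_++L_j,\,2\mu_j/\alpha_-\}$, we obtain
\[
\Phi(\x,\Y_1^{k+1},\dots,\Y_J^{k+1})+\frac{\alpha_-}{4}\sum_{j=1}^J\|\Y_j^{k+1}-\Y_j^k\|_F^2\le\Phi(\Z)+c\|\Z-\Z^k\|^2 .
\]
Testing \eqref{eq:x} against $\x$ gives
\[
\Phi(\Z^{k+1})+\frac{\beta_-}{2}\|\x^{k+1}-\x^k\|_{\bm W}^2\le\Phi(\x,\Y_1^{k+1},\dots,\Y_J^{k+1})+\frac{\beta_+}{2}\|\x-\x^k\|_{\bm W}^2 .
\]
The sum of the last two inequalities implies (C) with $a=\min\{\alpha_-/4,\beta_-/2\}$ and $b=c+\beta_+/2$.
\end{proof}

\subsection{Distance to a lower sublevel set}

The next lemma is a local form of the error bound in \cite[Corollary~4]{BDLM}, with a larger constant. We adapt the proof of Ioffe's basic lemma~\cite{Ioffe}, as presented in \cite[Lemma~2.5]{DIL1}. A quadratic penalty, a device familiar from smooth variational principles~\cite{BP}, replaces Ekeland's principle and leads directly to (F).

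\begin{lemma}\label{lem:level}
Suppose that $\Phi$ is lower semicontinuous, that $\Phi(\Z^*)=0$, and that the KL property holds at $\Z^*$ with $\rho,\eta,\varphi$. Let $0\le s\le\Phi(\Z)<\eta$ and put $\Delta=\varphi(\Phi(\Z))-\varphi(s)$. If $\|\Z-\Z^*\|+3\Delta<\rho$, then there is a point $\bP$ with
\[
\Phi(\bP)\le s\qquad\text{and}\qquad\|\bP-\Z\|\le3\Delta .
\]
\end{lemma}

\begin{proof}
If $\Delta=0$, take $\bP=\Z$. Otherwise define
\[
\psi(t)=\varphi\big(\min\{\max\{t,s\},\eta\}\big),\qquad q(\V)=\frac{\|\V-\Z\|^2}{9\Delta}.
\]
Since $\psi$ is continuous, nondecreasing and bounded, $\psi\circ\Phi+q$ is lower semicontinuous and coercive. Let $\bP$ be a minimizer. Comparison with $\Z$ gives
\[
\varphi(s)+q(\bP)\le\psi(\Phi(\bP))+q(\bP)\le\varphi(\Phi(\Z))<\varphi(\eta).
\]
Thus $\Phi(\bP)<\eta$ and $q(\bP)\le\Delta$. The latter means $\|\bP-\Z\|\le3\Delta$, and so $\|\bP-\Z^*\|<\rho$.

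Suppose that $\Phi(\bP)>s$. Then
\[
h(\V)=\varphi^{-1}\big(\varphi(\Phi(\bP))+q(\bP)-q(\V)\big)
\]
is a $C^1$ function near $\bP$, with values in $(s,\eta)$ and with $h(\bP)=\Phi(\bP)$. Minimality of $\bP$ says that $\psi(h(\V))\le\psi(\Phi(\V))$. As $\psi$ is nondecreasing, and strictly increasing on $[s,\eta]$, it follows that $h\le\Phi$ near $\bP$. By (F) and \eqref{eq:KL},
\[
1\le\varphi'(\Phi(\bP))\,\|\nabla h(\bP)\|=\|\nabla q(\bP)\|=\frac{2\|\bP-\Z\|}{9\Delta}\le\frac23 ,
\]
a contradiction. Hence $\Phi(\bP)\le s$.
\end{proof}

\subsection{Convergence results}

Passing to the limit in (C) identifies the limit points. This recovers \cite[Theorem~4.2]{LLSXX} and does not use the KL property.

\begin{theorem}\label{thm:crit}
Suppose that (A1)--(A4) hold, and let $\{\Z^k\}$ be generated by the PARM algorithm. Then $\{\Z^k\}$ has a limit point. Every limit point $\Z^*$ is critical, and $\Phi(\Z^k)\downarrow\Phi(\Z^*)$.
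\end{theorem}

\begin{proof}
Condition (C) with any $\Z\in\dom\Phi$ shows that $\Phi(\Z^k)$ is finite for $k\ge1$. With $\Z=\Z^k$ it shows that these values are nonincreasing. They therefore have a finite limit $\ell$, and $\{\Z^k\}$ is bounded by (A3). Let $\Z^{k_t}\to\Z^*$ be any convergent subsequence. Lower semicontinuity, and (C) with $k=k_t\to\infty$, give
\[
\Phi(\Z^*)\le\ell\le\Phi(\Z)+b\|\Z-\Z^*\|^2\qquad\text{for all }\Z .
\]
Taking $\Z=\Z^*$ yields $\ell=\Phi(\Z^*)$. Now (F), with $h=\ell-b\|\cdot-\Z^*\|^2$, yields $\bm0\in\partial\Phi(\Z^*)$.
\end{proof}

We can now prove the main theorem, \cite[Theorem~4.3]{LLSXX}. The telescoping is that of \cite[Section~3.4]{BDLM}, and the iterates are kept near $\Z^*$ by the customary induction, as in~\cite{ABRS,ABS}.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A4) hold, and let $\{\Z^k\}$ be generated by the PARM algorithm. If $\Phi$ is a KL function, then
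\begin{enumerate}
\item[(a)] $\sum_{k=0}^\infty\|\Z^{k+1}-\Z^k\|<\infty$;
\item[(b)] $\{\Z^k\}$ converges to a critical point of $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Z^*$ be a limit point. It is critical by Theorem~\ref{thm:crit}, so the KL property holds there with some $\rho,\eta,\varphi$. Subtracting a constant from $f$, we may assume $\Phi(\Z^*)=0$, and then $r_k:=\Phi(\Z^k)\downarrow0$. Put $M=3\sqrt{b/a}\ge3$ and, once $r_k<\eta$,
\[
E_k=\|\Z^k-\Z^*\|+M\varphi(r_k).
\]
A subsequence of $\{E_k\}$ tends to $0$, so we can fix $K$ with $r_K<\eta$ and $E_K<\rho$.

Let $k\ge K$ and suppose that $E_k<\rho$. Then Lemma~\ref{lem:level} applies with $\Z=\Z^k$ and $s=r_{k+1}$. It provides $\bP$ with $\Phi(\bP)\le\Phi(\Z^{k+1})$ and $\|\bP-\Z^k\|\le3(\varphi(r_k)-\varphi(r_{k+1}))$. Inserting $\bP$ into (C) gives
\begin{equation}\label{eq:step}
\|\Z^{k+1}-\Z^k\|\le\sqrt{b/a}\,\|\bP-\Z^k\|\le M\big(\varphi(r_k)-\varphi(r_{k+1})\big).
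\end{equation}
By the triangle inequality, $E_{k+1}\le E_k<\rho$. Hence \eqref{eq:step} holds for all $k\ge K$ by induction, and summing it proves (a). The sequence is therefore Cauchy and converges to its limit point $\Z^*$, which proves (b).
\end{proof}

\section{Comparison with the Existing Proof}\label{sec:compare}

In this section, we first record which steps have been removed and then examine the role of concavity. Nothing here is used in section~\ref{sec:conv}.

\subsection{Ingredients of the two proofs}

Table~\ref{tab} sets the two arguments side by side. The main saving is that no subgradient at an iterate is ever constructed. Singular vectors, the ordering of the weights and the treatment of zero or repeated singular values therefore play no part. The two substantial results quoted in~\cite{LLSXX}, the Lewis--Sendov formula and the abstract convergence theorem, are neither used nor reproved.

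\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{p{3.6cm}p{6.2cm}p{4.9cm}}
\hline
\textbf{Step} & \textbf{Proof in \cite{LLSXX}, in its numbering} & \textbf{Present proof}\\
\hline
Descent & Proposition 4.1 & (C) with $\Z=\Z^k$\\
Subgradient bound & Lemma 4.1 (from \cite{LS}), Lemma 4.2, Proposition 4.2 & not needed\\
Convergence of values & Corollary 4.1, Proposition 4.3 & (C) with $\Z=\Z^*$\\
Criticality & Corollary 4.2, Theorem 4.2 & (C) in the limit\\
Finite length & quoted from \cite[Theorem 2.9]{ABS} & (C) with $\Z=\bP$ of Lemma~\ref{lem:level}\\
\hline
\end{tabular}
\end{table}

The most concise version of the relative error framework that we know is \cite[Theorems~5.4 and~6.5]{LT2}. To apply it to PARM, one would still have to prove descent, bound the slope at the iterates, establish continuity of the values, and translate between slopes and subgradients. Its proof also uniformizes the KL property over the set of limit points and uses concavity of $\varphi$ to obtain a recursion between consecutive step lengths. Inequality \eqref{eq:step} bounds each step separately. As a by-product, summing it gives
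\[
\|\Z^k-\Z^*\|\le3\sqrt{b/a}\;\varphi\big(\Phi(\Z^k)-\Phi(\Z^*)\big),\qquad k\ge K .
\]
On the other hand, our verification of (C) uses global minimizers of the subproblems, as PARM prescribes. The relative error framework also covers methods whose subproblems are solved only to approximate stationarity.

\subsection{Concavity of the desingularizing function}

The definition of the KL property printed in~\cite{LLSXX} does not ask $\varphi$ to be concave, whereas the definition in~\cite{ABS} does. Theorem~\ref{thm:main} covers both readings. The next example shows that the abstract theorem of~\cite{ABS} cannot be extended to the first reading.

\begin{example}
Define $F(0)=0$, $F(t)=t$ for $t\ge1$, and
\[
F(t)=t+\frac{t^2(1-t)}{2\pi}\sin\frac{2\pi}{t},\qquad0<t\le1 .
\]
Then $F$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. For $0<t\le1$,
\[
F'(t)=1-(1-t)\cos\frac{2\pi}{t}+\frac{t(2-3t)}{2\pi}\sin\frac{2\pi}{t}\ge t-\frac{t}{\pi}>0 .
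\]
Hence $\Psi(z)=F(|z|)$ has the KL property of Definition~\ref{def:KL} at $0$, with $\varphi=F^{-1}$. It has the property elsewhere because $\Psi'$ is continuous and nonzero there. Let $z_k=(-1)^k/k$ for $k\ge1$. Since $F(1/k)=F'(1/k)=1/k$ and $|z_{k+1}-z_k|=\frac1k+\frac1{k+1}$, we have
\[
\Psi(z_k)-\Psi(z_{k+1})=\frac1{k(k+1)}\ge\frac29|z_{k+1}-z_k|^2,
\qquad
|\Psi'(z_{k+1})|\le|z_{k+1}-z_k| .
\]
Moreover, $z_k\to0$ and $\Psi(z_k)\to\Psi(0)$. The descent, relative error and continuity conditions thus all hold, but $\sum_k|z_{k+1}-z_k|=\infty$.
\end{example}

\section{Conclusions}\label{sec:end}

We have given a self-contained proof of the global convergence theorem of~\cite{LLSXX}. Testing the two subproblems against an arbitrary point shows that a PARM step is at most a constant times the distance to the sublevel set it reaches. The KL property bounds these distances by a telescoping sum. Finite length and convergence to a critical point follow without differentiating a function of singular values and without concavity of the desingularizing function.

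\begin{thebibliography}{99}
\small

\bibitem{ABRS} H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran, \emph{Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-\L ojasiewicz inequality}, Math. Oper. Res., 35 (2010), pp.~438--457.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods}, Math. Program., 137 (2013), pp.~91--129.

\bibitem{AC} D.~Az\'e and J.-N. Corvellec, \emph{Characterizations of error bounds for lower semicontinuous functions on metric spaces}, ESAIM Control Optim. Calc. Var., 10 (2004), pp.~409--425.

\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet, \emph{Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math. Soc., 362 (2010), pp.~3319--3363. Numbering as in arXiv:0802.0826.

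\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp.~459--494.

\bibitem{BP} J.~M. Borwein and D.~Preiss, \emph{A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions}, Trans. Amer. Math. Soc., 303 (1987), pp.~517--527.

\bibitem{DIL1} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, \emph{Curves of descent}, SIAM J. Control Optim., 53 (2015), pp.~114--138. Numbering as in arXiv:1212.1231.

\bibitem{DIL2} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, \emph{Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria}, Math. Program., 185 (2021), pp.~357--383.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.

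\bibitem{Ioffe} A.~D. Ioffe, \emph{Metric regularity and subdifferential calculus}, Russian Math. Surveys, 55 (2000), pp.~501--558.

\bibitem{LS} A.~S. Lewis and H.~S. Sendov, \emph{Nonsmooth analysis of singular values. Part I: Theory}, Set-Valued Anal., 13 (2005), pp.~213--241.

\bibitem{LT1} A.~S. Lewis and T.~Tian, \emph{Identifiability, the KL property in metric spaces, and subgradient curves}, arXiv:2205.02868, 2022.

\bibitem{LT2} A.~S. Lewis and T.~Tian, \emph{The complexity of first-order optimization methods from a metric perspective}, arXiv:2305.03208, 2023.

\bibitem{LLSXX} X.~Liu, J.~Lu, L.~Shen, C.~Xu, and Y.~Xu, \emph{Multiplicative noise removal: nonlocal low-rank model and its proximal alternating reweighted minimization algorithm}, arXiv:2002.07633, 2020.

\bibitem{LTYL} C.~Lu, J.~Tang, S.~Yan, and Z.~Lin, \emph{Generalized nonconvex nonsmooth low-rank minimization}, in Proc. IEEE Conference on Computer Vision and Pattern Recognition, 2014; arXiv:1404.7306.

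\bibitem{Mairal} J.~Mairal, \emph{Optimization with first-order surrogate functions}, in Proc. International Conference on Machine Learning, 2013; arXiv:1305.3120.

\bibitem{Nesterov} Yu.~Nesterov, \emph{Gradient methods for minimizing composite functions}, Math. Program., 140 (2013), pp.~125--161.

\end{thebibliography}

\end{document}
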